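\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{On a Markov-Modulated Multiplicative Lindley-type Recursion
with Rational Transforms: A Short Proof by Overshoots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recursion $W_{n+1}=[V_nW_n+S_n-A_{n+1}]^+$, in which the
i.i.d.\ multipliers $V_n$ equal $1$, equal a constant $a\in(0,1)$, or are
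negative, each with positive probability. Given a finite, irreducible and
aperiodic background chain, the $S_n$ and $A_{n+1}$ are independent and have
rational Laplace--Stieltjes transforms. Dimitriou expressed the stationary
transform as a series containing finitely many constants, and derived linear
equations for these constants. We give a short proof of this theorem. The
functional equation is read off from one step of the recursion, because the
overshoot of a variable with a rational transform has a transform with the
same denominator. No Wiener--Hopf problem or matrix Rouch\'e theorem is
needed. Under Dimitriou's simple-root condition, the same computation also
shows that the linear equations have exactly one solution.
\end{abstract}

\section{Introduction}
The subject of this paper is the stationary law of the recursion
\begin{equation}
W_{n+1}=[V_nW_n+S_n-A_{n+1}]^+,\qquad [x]^+:=\max\{x,0\},\label{rec}
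\end{equation}
when a finite Markov chain selects the laws of $S_n$ and $A_{n+1}$, and these
laws have rational Laplace--Stieltjes transforms (LSTs). The multiplier $V_n$
is $1$, a constant $a\in(0,1)$, or negative. This is Model~I of
Dimitriou~\cite{dim}. The main theorem on that model, \cite[Theorem~2]{dim},
gives a functional equation for the stationary transform vector, a series that
solves it, and linear equations for the constants in the series. Our aim is to
prove this theorem by simpler means.

\subsection{Related work}
In \cite{whitt}, Whitt studied the stability of the scalar recursion, using the
fact that a negative multiplier can reset the process to zero. Exact results
were obtained in \cite{bv} for $V_n=\pm1$, and in \cite{bmr} for $V_n=a$, where
the transform is found by iterating a relation between its values at $s$ and
$as$. In \cite{blmp}, the multiplier is negative or equal to a positive
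constant, and the relation is derived from a Wiener--Hopf boundary value
problem and Liouville's theorem; see \cite{huang} for a generalization. Already
for purely negative multipliers, \cite[Remark~2]{blmp} leaves open whether the
resulting linear system has a unique solution.

The proof in \cite[Appendix~A]{dim} carries the method of \cite{blmp} over to
the modulated model. It counts the roots of the kernel by reversing the
background chain and applying de~Smit's matrix form of Rouch\'e's theorem
\cite{desmit}. The linear equations are shown there to be necessary, and they
are counted, but the system is not shown to be nonsingular.

Our main tool is classical: a law with a rational LST has residual lifetimes of
the same kind \cite{ab}. In \cite[Lemma~2.4]{chr}, its phase-type form was
applied to first passage problems for autoregressive processes. In
\cite[Remark~1]{blmp}, it is used to interpret the answer for negative
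multipliers once that answer has been derived.

\subsection{Contribution}
First, we obtain the functional equation by a direct computation. Put
$X=VW+S-A$ in stationarity, and compare the law of $[X]^+$ with the law of $X$
on the event $\{V>0\}$. Away from the origin, they differ only through the two
events
\[
\{V<0,\ X>0\}\qquad\text{and}\qquad\{V>0,\ X<0\}.
\]
On the first, $X$ is the overshoot of $S$ over a nonnegative level. On the
second, $-X$ is such an overshoot of $A$. The difference of the two transforms
is therefore rational with a known denominator, and this statement is the
functional equation. It replaces the boundary value problem, its growth
estimates and Liouville's theorem.

Second, one bound on a column-sum norm gives both the convergence of the series
and the number of roots. Time reversal and de~Smit's theorem are not needed,
and a single convergence argument replaces the two in \cite{dim}. We keep the
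iteration of \cite{bmr}, and we read off the linear equations as in
\cite{blmp,dim}. Counting roots by a deformation is also a known device; see
\cite{ak} and \cite[Appendix~B]{dim}. Here it reduces to the continuity of the
zeros of a polynomial.

Third, we prove that under the simple-root condition of \cite{dim} the linear
equations do determine the constants. The argument also answers the question
in \cite[Remark~2]{blmp} for the stationary system with simple poles.

\subsection{Structure of the paper}
Section~\ref{model} fixes the assumptions, Section~\ref{main} states the
results, and Section~\ref{conc} concludes. Appendix~\ref{appA} is the
replacement for \cite[Appendix~A]{dim}. Appendix~\ref{appB} contains the
additional uniqueness proof.

\section{Model description and preliminaries}\label{model}
Let $\{Z_n\}$ be an irreducible, aperiodic Markov chain on $E=\{1,\dots,N\}$,
with transition matrix $P=(p_{i,j})$ and stationary column vector
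$\tilde\pi=(\pi_j)$. Given the path of this chain, $S_0,A_1,S_1,A_2,\dots$ are
independent and nonnegative. The LSTs of $S_n$ when $Z_n=i$, and of $A_{n+1}$
when $Z_{n+1}=j$, are
\[
\Phi_{B,i}(s)=\frac{N_{B,i}(s)}{D_{B,i}(s)},\qquad
\Phi_{A,j}(s)=\frac{N_{A,j}(s)}{D_{A,j}(s)}.
\]
These are ratios of polynomials. The denominators have degrees $m_i$ and $l_j$,
and their zeros lie in $\re s<0$. Atoms at zero and repeated or shared poles
are allowed. The $V_n$ are i.i.d.\ and independent of everything else, with
\[
\Pb(V_n=1)=p_1,\qquad \Pb(V_n=a)=p_2,\qquad \Pb(V_n<0)=p_3,
\]
where $a\in(0,1)$, $p_1,p_2,p_3>0$ and $p_1+p_2+p_3=1$. The initial value
$W_0\ge0$ depends on these variables only through $Z_0$. Then $(W_n,Z_n)$ is a
Markov chain. We write $Y_n=S_n-A_{n+1}$.

Two elementary facts will be used. The transform of a complex measure $\mu$
means $\int e^{-sx}\mu(dx)$.
\begin{enumerate}
\item \emph{Partial fractions.} On $\re s=0$, the function $k!/(s-t)^{k+1}$ is
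the transform of the density $x^ke^{tx}1_{\{x>0\}}$ if $\re t<0$, and of
$-x^ke^{tx}1_{\{x<0\}}$ if $\re t>0$. So a rational function with no pole on
the imaginary axis or at infinity is the transform of a complex measure, which
consists of an atom at zero and a linear combination of these densities.
\item \emph{Continuation.} Two functions that are continuous on $\re s\ge0$,
analytic on $\re s>0$ and equal on $\re s=0$ coincide, by Schwarz reflection of
their difference. The same holds in the left half-plane.
\end{enumerate}

\section{The Markov-dependent mixed case}\label{main}
\begin{remark}[Stability]\label{stab}
We use a two-step form of the reset argument of \cite{whitt}. If $V_0=1$, then
$W_1\ge[Y_0]^+$. Hence the event
$\{V_0=1,\ V_1<0,\ V_1[Y_0]^++Y_1\le0\}$ forces $W_2=0$, whatever $W_0$ is.
This event has positive probability for some value of $Z_0$. That is clear if
$S_n=0$ in every state. Otherwise $S_0$ is unbounded in some state, since its
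density is a nonzero exponential polynomial, and $Y_0$ is independent of
$(V_1,Y_1)$ given the background path.

Some power of $P$ is positive. So there are $n$, $j$ and $\varepsilon>0$ with
$\Pb(W_n=0,Z_n=j)\ge\varepsilon$ for every initial state. By Doeblin's theorem
\cite[Chapter~16]{mt}, a chain with this property has a unique stationary law,
and converges to it in total variation from every initial law.
\end{remark}

Let $(W,Z)$ have the stationary law, and let $\tilde\Phi_W(s)$, $\re s\ge0$, be
the column vector with entries $\Phi_{W,j}(s)=\E[e^{-sW};Z=j]$. As in
\cite{dim}, put
\[
H_{i,j}(s)=\Phi_{B,i}(s)\Phi_{A,j}(-s),\qquad
D_B(s)=\prod_{k=1}^ND_{B,k}(s),\qquad
\Delta_j(s)=D_{A,j}(-s)D_B(s),
\]
and $d_j=\deg\Delta_j=l_j+\sum_km_k$. Let $F(s)$ be the matrix with $(j,i)$
entry $p_{i,j}H_{i,j}(s)$. The matrices
\[
\Delta=\diag(\Delta_1,\dots,\Delta_N),\qquad \cG=\Delta F,\qquad
\cQ=\Delta(I-p_1F)
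\]
are polynomial. Let $\mathcal D_+$ be the set of $s$ with $\re s\ge0$ at which
no $\Delta_j$ vanishes and all the expectations
$\E[e^{-sY_0}\mid Z_0=i,Z_1=j]$ converge absolutely. By analytic continuation,
these expectations equal $H_{i,j}(s)$ there. Set
\[
\Omega=\{s\in\mathcal D_+:\det(I-p_1F(s))\ne0\},\qquad
\Omega_a=\{s:a^ms\in\Omega\text{ for all }m\ge0\}.
\]
Note that $\Omega_a$ is disjoint from
$\cZ:=\{a^{-m}\delta:\det\cQ(\delta)=0,\ m\ge0\}$.

Call a column vector $\tilde c$ \emph{admissible} if its entries are complex
polynomials $c_j(s)=\sum_{\omega=0}^{d_j}c_{\omega,j}s^\omega$. For such a
vector define the rational functions
\[
\tilde v=\Delta^{-1}\tilde c,\qquad
\tilde V=(I-p_1F)^{-1}\tilde v=\cQ^{-1}\tilde c,\qquad
R=p_2(I-p_1F)^{-1}F=p_2\cQ^{-1}\cG,
\]
and the series, linear in $\tilde c$,
\begin{equation}
\Psi_c(s)=\sum_{k=0}^\infty R(s)R(as)\cdots R(a^{k-1}s)\,\tilde V(a^ks).
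\label{series}
\end{equation}
Finally, let $r_\tau$ be the multiplicity of a zero $\tau$ of $D_B$. For a
vector function $\Psi$ that is bounded and continuous on $\re s\ge0$ and
analytic on $\re s>0$, put
\[
(\cT\Psi)(s)=\cG(s)\,\E[\Psi(sV_0);V_0<0],\qquad \re s\le0 .
\]
This function is continuous, and analytic on $\re s<0$.

\begin{theorem}[Dimitriou \cite{dim}]\label{thm1}
Under the assumptions of Section~\ref{model}, the following hold.
\begin{enumerate}
\item[(i)] There is an admissible $\tilde c$ with
\begin{equation}
c_{0,j}=\pi_jp_3\Delta_j(0),\qquad j\in E,\label{c0}
\end{equation}
such that
\begin{equation}
\cQ(s)\tilde\Phi_W(s)=p_2\cG(s)\tilde\Phi_W(as)+\tilde c(s),\qquad \re s\ge0.
\label{cleared}
\end{equation}
Hence $(I-p_1F(s))\tilde\Phi_W(s)=p_2F(s)\tilde\Phi_W(as)+\tilde v(s)$ on
$\mathcal D_+$, that is,
\[
\Phi_{W,j}(s)-\sum_{i=1}^Np_{i,j}H_{i,j}(s)
\bigl[p_1\Phi_{W,i}(s)+p_2\Phi_{W,i}(as)\bigr]=\frac{c_j(s)}{\Delta_j(s)},
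\qquad j\in E.
\]
On $\Omega$, this says that $\Psi=\tilde\Phi_W$ solves
\begin{equation}
\Psi(s)=R(s)\Psi(as)+\tilde V(s).\label{fe}
\end{equation}

\item[(ii)] For every admissible $\tilde c$, the series \eqref{series}
converges absolutely off $\cZ$ and defines a meromorphic solution of
\eqref{fe}. If $s\notin\cZ$, every bounded solution of \eqref{fe} on
$\{s,as,a^2s,\dots\}$ equals $\Psi_c$ there. For the vector of (i),
\[
\tilde\Phi_W(s)=\Psi_c(s),\qquad s\in\Omega_a .
\]
This holds on all of $\re s\ge0$ if limits are taken at the points of $\cZ$.

\item[(iii)] The polynomial $\det\cQ$ has no zeros on $\re s=0$, and has
$\sum_jl_j$ zeros in $\re s>0$, counted with multiplicity. The vector of (i)
satisfies
\begin{equation}
\zeta\bigl[p_2\cG(\delta)\Psi_c(a\delta)+\tilde c(\delta)\bigr]=0
\label{sysA}
\end{equation}
for each such zero $\delta$ and each row vector $\zeta$ with
$\zeta\cQ(\delta)=0$. For each zero $\tau$ of $D_B$, it satisfies
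\begin{equation}
(\cT\Psi_c)^{(q)}(\tau)=\tilde c^{\,(q)}(\tau),\qquad q=0,\dots,r_\tau-1 .
\label{sysB}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Equations \eqref{sysA} and \eqref{sysB} are the systems (41) and (43) of
\cite{dim}. They are used there under the \emph{simple-root condition}, which
requires the zeros of $\det\cQ$ in $\re s>0$ to be simple. Each $\zeta$ is then
unique up to a scalar. So there are $\sum_jl_j+N\sum_km_k=\sum_jd_j$ scalar
equations, one for each unknown $c_{\omega,j}$, $\omega\ge1$.

\begin{theorem}\label{thm2}
Assume in addition the simple-root condition. Then the vector of
Theorem~\ref{thm1}(i) is the only admissible solution of \eqref{c0},
\eqref{sysA} and \eqref{sysB}.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{remark}\label{meaning}
For an arbitrary admissible $\tilde c$, the function $\Psi_c$ may have poles in
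$\re s>0$. This causes no ambiguity. Step~1 of Appendix~\ref{appB} shows that
$\Psi_c(a\delta)$ is finite once \eqref{sysA} holds at the zeros of modulus
less than $|\delta|$. It also shows that $\cT\Psi_c$ is defined once
\eqref{sysA} holds at all of them.
\end{remark}

\subsection{A special case}
If the multiplier is always negative, the law of $A_{n+1}$ may be arbitrary. In
this subsection we take $\Delta_j=D_B$ and $d_j=\sum_km_k$, so that
$\cG=D_BF$ and $\Psi_c=\tilde c/D_B$.

\begin{corollary}\label{cor}
Modify the model by taking $p_3=1$ and arbitrary LSTs $\Phi_{A,j}$. Assume that
$\Pb(Y_0\le0\mid Z_0=i)>0$ for some $i$. Then \eqref{c0} and \eqref{sysB} have
exactly one admissible solution $\tilde c$, and $\tilde\Phi_W=\tilde c/D_B$.
\end{corollary}
\begin{proof}
The event $\{Y_0\le0\}$ forces $W_1=0$, so Doeblin's theorem applies as in
Remark~\ref{stab}. The matrix $\cG$ is still continuous on $\re s\le0$ and
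analytic on $\re s<0$. Beyond this, Lemma~\ref{step} below uses the rationality
of $\Phi_{A,j}$ only on $\{V_0>0\}$. The lemma therefore holds with the terms
in $p_1,p_2$ deleted. Applied to the stationary law, it gives
$\tilde\Phi_W=\tilde c/D_B$, together with \eqref{c0} and \eqref{sysB}.
Conversely, for every admissible $\tilde c$, partial fractions show that
$\tilde c/D_B$ is the transform of a complex measure on $[0,\infty)\times E$.
So Step~3 of Appendix~\ref{appB} gives uniqueness.
\end{proof}

The form of $\tilde\Phi_W$ is known from \cite[Theorem~6]{blmp} and
\cite[Section~3.1]{dim}. When $N=1$ and $D_B$ has simple zeros, \eqref{sysB} is
the system (22) of \cite{blmp}, whose unique solvability is asked about in
Remark~2 of that paper.

\section{Concluding remarks and suggestions for future research}\label{conc}
The unknown polynomials of Theorem~\ref{thm1} record a mass at zero and two
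overshoot laws. This description is valid for every initial law, which is why
it also proves that the linear equations are sufficient. We have not treated
the transient systems of \cite{blmp}. It would also be useful to bound the
condition number of \eqref{sysA}--\eqref{sysB}.

\appendix
\section{Proof of Theorem \ref{thm1}}\label{appA}
\begin{lemma}[Overshoot]\label{over}
Let $\xi\ge0$ have a rational LST whose denominator $D$ has its zeros in
$\re s<0$. Then
\[
\E[e^{-s(\xi-u)};\xi>u]=\frac{q_u(s)}{D(s)},\qquad u\ge0,\quad \re s\ge0,
\]
where $q_u$ is a polynomial of degree less than $\deg D$ whose coefficients are
bounded continuous functions of $u$.
\end{lemma}
\begin{proof}
By partial fractions, $\xi$ has on $(0,\infty)$ a density $f$ in the span of
the functions $x^ke^{tx}$, where $t$ is a zero of $D$ of multiplicity greater
than $k$. The expectation equals $\int_0^\infty e^{-sx}f(x+u)\,dx$. Expanding
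$(x+u)^ke^{t(x+u)}$ shows that $f(\cdot+u)$ lies in the same span. Its
coefficients are linear combinations of the bounded functions $u^he^{tu}$.
\end{proof}

\begin{lemma}[One step]\label{step}
Let $(W_0,Z_0)$ have any law on $[0,\infty)\times E$, and let
$\tilde\Phi^n(s)$ have entries $\Phi^n_j(s)=\E[e^{-sW_n};Z_n=j]$. There is an
admissible $\tilde c$ such that
\begin{equation}
\Delta(s)\tilde\Phi^1(s)
=\cG(s)\bigl[p_1\tilde\Phi^0(s)+p_2\tilde\Phi^0(as)\bigr]+\tilde c(s),
\qquad\re s\ge0,\label{one}
\end{equation}
and $\tilde c-\cT\tilde\Phi^0$ vanishes to order at least $r_\tau$ at each zero
$\tau$ of $D_B$.
\end{lemma}
\begin{proof}
Let $X=V_0W_0+S_0-A_1$, write $\E_j$ for expectation restricted to the event
$\{Z_1=j\}$, and take $\re s=0$. Since $W_1=[X]^+$, splitting by the sign of
$X$ gives
\begin{equation}
\begin{split}
\Phi^1_j(s)-\E_j[e^{-sX};V_0>0]
=\kappa_j&+\E_j[e^{-sX};V_0<0,X>0]\\
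&-\E_j[e^{-sX};V_0>0,X<0],
\end{split}\label{split}
\end{equation}
where $\kappa_j=\E_j[1_{\{X<0\}}+1_{\{X=0,V_0<0\}}]$ is a constant.

On $\{V_0<0\}$ we have $X=S_0-u$ with $u=A_1-V_0W_0\ge0$. On $\{V_0>0\}$ we
have $-X=A_1-u$ with $u=V_0W_0+S_0\ge0$. In each case, condition on
$(Z_0,Z_1,V_0,u)$ and apply Lemma~\ref{over}, at $s$ and at $-s$ respectively.
The right side of \eqref{split} becomes
\[
\kappa_j+\frac{\beta_j(s)}{D_B(s)}-\frac{\alpha_j(-s)}{D_{A,j}(-s)}
=:\frac{c_j(s)}{\Delta_j(s)},
\]
with polynomials satisfying $\deg\beta_j<\deg D_B$ and $\deg\alpha_j<l_j$. So
$\tilde c$ is admissible. By conditional independence, $\E_j[e^{-sX};V_0>0]$ is
the $j$th entry of $F(s)[p_1\tilde\Phi^0(s)+p_2\tilde\Phi^0(as)]$. This proves
\eqref{one} on $\re s=0$, and by continuation on $\re s\ge0$.

In the same way, $\E_j[e^{-sX};V_0<0]=(\cT\tilde\Phi^0)_j(s)/\Delta_j(s)$.
Subtracting this from the left side of \eqref{split} gives
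\[
c_j(s)-(\cT\tilde\Phi^0)_j(s)=\Delta_j(s)\,\E_j[1-e^{-sX};X<0].
\]
This identity continues to $\re s\le0$. The last expectation is analytic on
$\re s<0$, and $D_B$ divides $\Delta_j$, which proves the second claim.
\end{proof}

\noindent\textbf{Step 1: The functional equation.}
Apply Lemma~\ref{step} to the stationary law, so that
$\tilde\Phi^0=\tilde\Phi^1=\tilde\Phi_W$. Then \eqref{one} is \eqref{cleared}.
Setting $s=0$ gives \eqref{c0}, because $F(0)=P^T$ and
$\tilde\Phi_W(0)=\tilde\pi$. Multiplying by $\Delta(s)^{-1}$ on $\mathcal D_+$,
and by $\cQ(s)^{-1}$ on $\Omega$, gives the rest of (i).

\medskip\noindent\textbf{Step 2: The roots.}
We use the $\ell^1$ norm on vectors, so the matrix norm is the largest absolute
column sum. On the imaginary axis $|H_{i,j}|\le1$, and by rationality the same
holds at infinity. Hence
\begin{equation}
\|F(s)\|\le1\quad\text{and}\quad\|R(s)\|\le\frac{p_2}{1-p_1}<\theta
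\qquad\text{for $\re s=0$ and for $s=\infty$},\label{norm}
\end{equation}
where we may fix $\theta<1$ because $p_3>0$. For $0\le t\le p_1$, the matrix
$I-tF$ is thus invertible on the axis and at infinity. So the polynomials
$\det(\Delta-t\cG)=\det\Delta\cdot\det(I-tF)$ all have the same degree, and
none has a zero on the axis. Their zeros depend continuously on $t$. Therefore
$\det\cQ$ has as many zeros in $\re s>0$ as $\det\Delta$, namely $\sum_jl_j$.

\medskip\noindent\textbf{Step 3: The series.}
Since $\det\cQ(0)\ne0$, the set $\cZ$ is closed, discrete and does not contain
$0$. On a small disc around $0$, the function $\tilde V$ is bounded and
$\|R\|\le\theta$, by \eqref{norm}. As $a^ms\to0$, the products
$\Pi_k(s)=R(s)\cdots R(a^{k-1}s)$ are $O(\theta^k)$, locally uniformly off
$\cZ$. So \eqref{series} converges absolutely there to an analytic solution of
\eqref{fe}. Any solution $\Psi$ satisfies
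\[
\Psi(s)=\sum_{k=0}^{n-1}\Pi_k(s)\tilde V(a^ks)+\Pi_n(s)\Psi(a^ns).
\]
Taking $\Psi=\Psi_c$ and $n$ large shows that the points of $\cZ$ are at worst
poles of $\Psi_c$. If $\Psi$ is bounded on $\{a^ns\}$, the last term tends to
zero, so $\Psi(s)=\Psi_c(s)$. By \eqref{cleared}, this applies to
$\tilde\Phi_W$ at every $s\notin\cZ$ with $\re s\ge0$. Continuity of
$\tilde\Phi_W$ gives the limits at the remaining points. This proves (ii).

\medskip\noindent\textbf{Step 4: The linear equations.}
We now know that $\Psi_c=\tilde\Phi_W$ on $\re s\ge0$. Multiplying
\eqref{cleared} at $s=\delta$ by $\zeta$ gives \eqref{sysA}, and the second
claim of Lemma~\ref{step} is \eqref{sysB}. With Step~2, this proves (iii).
\qed

\section{Proof of Theorem \ref{thm2}}\label{appB}
Let $\tilde c$ be any admissible solution. We show that $\Psi_c$ is the
transform of an invariant complex measure of total mass one.

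\medskip\noindent\textbf{Step 1: $\Psi_c$ is analytic and bounded on
$\re s\ge0$.}
Equation \eqref{fe} reads
\[
\Psi_c(s)=\frac{\adj\cQ(s)\,b(s)}{\det\cQ(s)},\qquad
b(s)=p_2\cG(s)\Psi_c(as)+\tilde c(s).
\]
Suppose that $\Psi_c$ has a pole in $\re s\ge0$, and let $\delta$ be one of
least modulus. Then $\delta\ne0$, so $b$ is analytic at $\delta$. Hence
$\delta$ is a zero of $\det\cQ$. It lies in $\re s>0$ and is therefore simple.
The rows of $\adj\cQ(\delta)$ are left null vectors of $\cQ(\delta)$, so
\eqref{sysA} gives $\adj\cQ(\delta)\,b(\delta)=0$. The singularity is thus
removable, a contradiction. Only the equation at this $\delta$ was used, which
justifies the first claim of Remark~\ref{meaning}.

For large $|s|$, the function $\tilde V$ is bounded and $\|R(s)\|\le\theta$, by
\eqref{norm}. On bounded parts of $\re s\ge0$, the function $\Psi_c$ is
bounded. So there is a constant $C$ with
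$\|\Psi_c(s)\|\le\theta\|\Psi_c(as)\|+C$ on the whole half-plane. Iterating
gives $\|\Psi_c(s)\|\le C/(1-\theta)$.

\medskip\noindent\textbf{Step 2: $\Psi_c$ is the transform of a complex measure
on $[0,\infty)\times E$.}
For a complex measure $\mu=(\mu_j)$ on $\mathbb R\times E$, let $\hat\mu(s)$,
$\re s=0$, be the vector of transforms of the $\mu_j$. Let $K$ be the operator
on such measures given by the kernel
\[
K\bigl((w,i),B\times\{j\}\bigr)
=\Pb(V_0w+Y_0\in B,\ V_0>0,\ Z_1=j\mid Z_0=i).
\]
Its norm in total variation is $p_1+p_2<1$, and
$\widehat{K\mu}(s)=F(s)[p_1\hat\mu(s)+p_2\hat\mu(as)]$. By partial fractions,
$\tilde v=\hat\nu$ for a complex measure $\nu$. Put $\mu=\sum_{n\ge0}K^n\nu$.
Then $\mu=K\mu+\nu$, so $\hat\mu$ is a bounded solution of \eqref{fe} on the
imaginary axis. By Theorem~\ref{thm1}(ii), $\hat\mu=\Psi_c$ there.

The usual Paley--Wiener argument now locates the support. The function
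$[x]^+e^{-x}$ has transform $(1+s)^{-2}$, so Fourier inversion gives
\[
e^{-x}\int[x-y]^+e^{y}\,\mu_j(dy)
=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}
\frac{e^{sx}\,\Psi_{c,j}(s)}{(1+s)^2}\,ds .
\]
For $x<0$, Step~1 lets us close the contour in the right half-plane, and the
integral is zero. The second distributional derivative of
$x\mapsto\int[x-y]^+e^y\mu_j(dy)$ is $e^x\mu_j(dx)$. Hence $\mu_j$ vanishes on
$(-\infty,0)$. By continuation, $\hat\mu=\Psi_c$ on $\re s\ge0$.

\medskip\noindent\textbf{Step 3: The measure is invariant.}
Let $\mu^*$ be the image of $\mu$ under one step of the chain $(W_n,Z_n)$. A
complex measure is a linear combination of probability measures, so
Lemma~\ref{step} applies to $\mu$ by linearity. Call the resulting admissible
vector $\tilde c^{\,*}$. Comparing \eqref{one} with equation \eqref{fe} for
$\hat\mu=\Psi_c$ gives
\[
\hat\mu^*_j(s)-\hat\mu_j(s)=\frac{c^*_j(s)-c_j(s)}{\Delta_j(s)},
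\qquad\re s\ge0,\quad\Delta_j(s)\ne0 .
\]
The left side is bounded, so this rational function has no pole in $\re s\ge0$
or at infinity. It has none in $\re s<0$ either. Indeed, the zeros of
$\Delta_j$ there are the zeros $\tau$ of $D_B$, with multiplicity $r_\tau$. By
Lemma~\ref{step} and \eqref{sysB}, both $\tilde c^{\,*}$ and $\tilde c$ agree
with $\cT\Psi_c$ to that order at $\tau$. The function is therefore constant.

At $s=0$, equations \eqref{fe} and \eqref{c0} give
$(I-(1-p_3)P^T)\hat\mu(0)=p_3\tilde\pi$. Hence $\hat\mu(0)=\tilde\pi$ and
$\hat\mu^*(0)=P^T\tilde\pi=\tilde\pi$. So the constant is zero, and
$\mu^*=\mu$.

Thus $\mu$ is invariant and has total mass one. By Remark~\ref{stab} and
linearity, its iterates converge to the stationary law, so it is that law.
Consequently $\Psi_c=\tilde\Phi_W$, and
$\tilde c(s)=\cQ(s)\tilde\Phi_W(s)-p_2\cG(s)\tilde\Phi_W(as)$ is the vector of
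Theorem~\ref{thm1}(i). \qed

\end{document}
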